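# Long Tours and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We give a short proof that in a complete directed graph with nonnegative weights, a tour with at least 2/3 of the maximum weight can be found in deterministic polynomial time. This implies the 38/63 bound of Kosaraju, Park, and Stein. The ratio 2/3 is known, and our argument simplifies the proof of it by Paluch, Elbassioni, and van Zuylen. We describe their relaxation by a single condition, compute it with the ordinary reduction of 2-factors to matchings, and round it by a counting argument. The only result we assume is that weighted matching is solvable in polynomial time.*

## 1 Introduction

The *maximum-weight traveling-salesman problem* (Max TSP) asks for a heaviest Hamiltonian cycle, or *tour*, in a complete graph with nonnegative weights. No triangle inequality is assumed. Much of the interest in the directed version comes from its connection with shortest superstrings.

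Fisher, Nemhauser, and Wolsey [6] obtained the ratio 1/2 for directed graphs by breaking each cycle of a heaviest cycle cover at its lightest arc. The cycles of length two are what keeps this method from reaching 2/3. Kosaraju, Park, and Stein [8] reached 38/63 by balancing three algorithms, one of which rests on a path-coloring lemma. The ratio then rose to 8/13 (Bläser [1]), to 5/8 (Lewenstein and Sviridenko [9]), and to 2/3 (Kaplan, Lewenstein, Shafrir, and Sviridenko [7]). A preprint of Paluch [12] gives 7/10 by a much longer argument.

The simplest proof we know of any ratio of 38/63 or more is that of Paluch, Elbassioni, and van Zuylen [13], who also obtain 2/3. They cut each arc into two *half-edges* and optimize over cycle covers that may use half-edges but contain no 2-cycle. To compute such a cover, they solve a matching problem with six auxiliary vertices for each pair of vertices. Four of these subdivide the two arcs, and the other two exclude the 2-cycle (the gadget is also described in [11]). From the cover they construct three sets of disjoint paths whose weights add up to twice its weight.

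In this paper we shorten both parts of that proof. We use the same relaxation, but describe it by letting each vertex choose a path of two arcs through itself. This has two consequences.

* **No gadget for 2-cycles is needed.** The standard reduction of undirected 2-factors to perfect matchings, which goes back to Tutte [15], already makes two copies of each vertex. Calling one copy "in" and the other "out" and weighting their edges accordingly gives the relaxation exactly. Two auxiliary vertices per pair suffice, and correctness is a bijection with no cases to check.
* **No decomposition into three path sets is needed.** One rule defines three arc sets on every cycle of the solution. These sets may themselves be cycles, and we never rearrange arcs among them. A count of their arcs shows that the best of them is heavy enough once its lightest arc, if necessary, is deleted.

The relaxation and the idea of sorting arcs by direction into three sets belong to [13]. What we offer is a simplification of their route, with no improvement in the ratio.

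By the reduction of Blum, Jiang, Li, Tromp, and Yannakakis [2], the ratio 2/3 gives an 8/3-approximation for shortest superstrings, and hence the 176/63 bound of [8]. Recent preprints give the better ratios 7/3 [3] and 2 [10] for that problem.

Section 2 contains the whole proof for directed graphs. The paper [8] also states a 5/7 bound for undirected graphs. For completeness, Section 3 derives it by an argument of Serdyukov [14], to which we add nothing new. The ratio 4/5 is known in that setting [4].

## 2 Approximating a Longest Directed Tour

Let $G$ be the complete loopless directed graph on a set $V$ of $n\ge 3$ vertices, with nonnegative rational weights $w(u,v)$. (For $n=2$ there is only one tour.) Let $T_{\rm opt}$ be a heaviest tour. A *path set* is a set of arcs forming vertex-disjoint directed paths.

We use one standard result, due to Edmonds [5]: in an undirected graph with rational edge weights, a maximum-weight matching can be found in polynomial time, and so can a maximum-weight perfect matching if a perfect matching exists.

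A *loose cover* assigns to each vertex $v$ a directed path
$$Q_v:\quad p(v)\to v\to s(v)$$
on three distinct vertices, subject to one condition:
$$u \text{ lies on } Q_v \iff v \text{ lies on } Q_u .$$
Its weight is $\sum_v w(Q_v)$. Neighboring vertices thus agree that they are neighbors, but they may disagree about which of them comes first.

Joining each $v$ to $p(v)$ and $s(v)$ gives a simple undirected graph in which every degree is two. We call its components the *cycles of the cover*. Each has at least three vertices.

Taking predecessors and successors along $T_{\rm opt}$ gives a loose cover that counts every tour arc twice. A heaviest loose cover therefore has weight at least $2w(T_{\rm opt})$.

> **Directed Algorithm**
>
> **Step 1.** Find a maximum-weight loose cover.
>
> **Step 2.** On each cycle of the cover, form the three arc sets of Section 2.2. Delete a lightest arc from any set that is a directed cycle, and keep the heaviest of the three results.
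>
> **Step 3.** Link the paths kept, and any remaining vertices, into a tour in an arbitrary order.

### 2.1 Finding the Cover

**Lemma 1** A maximum-weight loose cover can be found in polynomial time.

**Proof** Build an undirected graph $H$ with vertices $v^{\rm in}$ and $v^{\rm out}$ for each $v\in V$, and a vertex $x_{vu}$ for each ordered pair of distinct $v,u\in V$. Join $x_{vu}$ to

* $v^{\rm in}$, with weight $w(u,v)$;
* $v^{\rm out}$, with weight $w(v,u)$;
* $x_{uv}$, with weight $0$.

A perfect matching of $H$ matches $v^{\rm in}$ to some $x_{v,p(v)}$ and $v^{\rm out}$ to some $x_{v,s(v)}$, where $p(v)\ne s(v)$. This defines a path $Q_v$ whose weight is that of these two matching edges. A vertex $u\neq v$ lies on $Q_v$ exactly when the edge $x_{vu}x_{uv}$ is absent from the matching, and this condition is symmetric in $u$ and $v$. So the paths form a loose cover with the same weight as the matching.

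Conversely, a loose cover prescribes the partners of all $v^{\rm in}$ and $v^{\rm out}$. By its defining condition, the vertices left over come in pairs $x_{vu},x_{uv}$, which we match to each other. Perfect matchings and loose covers thus correspond bijectively, with equal weights, and Edmonds' algorithm finds a heaviest one. ■

### 2.2 Extracting the Paths

Fix a cycle of the cover, with $k\ge3$ vertices, and let $W$ be the sum of $w(Q_v)$ over these vertices. Call one direction around the cycle clockwise. Each $Q_v$ runs either clockwise or counterclockwise. Each edge $uv$ of the cycle carries two arcs, possibly equal, one from $Q_u$ and one from $Q_v$. Among all these arcs, let

* $R$ be the set of clockwise arcs,
* $L$ be the set of counterclockwise arcs, and
* $D$ be the set of arcs that appear twice.

Every arc belongs to $R$ or to $L$, and $D$ accounts for the second appearances. Hence
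$$w(R)+w(L)+w(D)=W,\qquad |R|+|L|+|D|=2k. \tag{1}$$

Each of the three sets has at most one arc on each edge, and its arcs on adjacent edges point the same way around the cycle. For $R$ and $L$ this holds by definition. For $D$ it holds because two such arcs both belong to $Q_v$, where $v$ is their common vertex.

A set with fewer than $k$ arcs is therefore a path set. A set with $k$ arcs, which we call *full*, is a directed cycle, and it becomes a path set when Step 2 deletes a lightest arc. Let $\mu$ be the largest weight among the three path sets so obtained.

**Lemma 2** $W\le 3\mu$.

**Proof** If no set is full, this follows at once from (1).

If two sets are full, then the third is empty by (1). Each full set retains at least $(k-1)/k\ge 2/3$ of its weight, so $W\le \frac32\mu+\frac32\mu=3\mu$.

Suppose that exactly one set is full. A full $D$ would coincide with $R$ or $L$, so by symmetry we may assume that the full set is $R$. Every edge then carries a clockwise arc, so $D\subseteq R$. Some $Q_v$ runs counterclockwise, since otherwise $D$ would be full as well. The clockwise arcs on the two edges at $v$ appear only once, so they lie in $R\setminus D$. If $m$ is the least weight of an arc of $R$, it follows that $w(D)\le w(R)-2m$. Therefore
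$$W\le 2\bigl(w(R)-m\bigr)+w(L)\le 3\mu. \qquad ■$$

The cycles of the cover are vertex-disjoint, so the sets kept in Step 2 together form a path set. By Lemma 2, its weight is at least a third of the weight of the cover, and hence at least $\frac23 w(T_{\rm opt})$. Step 3 is possible because $G$ is complete, and it loses nothing because the weights are nonnegative. With Lemma 1, this proves the main result.

**Theorem 1** In a complete directed graph with nonnegative rational weights, the Directed Algorithm finds, in deterministic polynomial time, a tour of weight at least $\frac23 w(T_{\rm opt})$. In particular, it is a $\frac{38}{63}$-approximation algorithm for the directed Max TSP. ■

## 3 Approximating a Longest Undirected Tour

This section recalls Serdyukov's argument [14]; Theorem 1 does not depend on it. The weights are now symmetric, and a path set consists of vertex-disjoint undirected paths. A *2-factor* is a spanning simple subgraph in which every degree is two.

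**Lemma 3** Given a 2-factor $F$ and a matching $M$, one can find in polynomial time two path sets of total weight $w(F)+w(M)$.

**Proof** Start with $P=M$ and treat the cycles of $F$ in turn, moving one edge of each into $P$. When a cycle is reached, its vertices still have degree at most one in $P$. Each of them is thus an end of a path of $P$, possibly a one-vertex path.

Let $a,b,c$ be consecutive vertices of the cycle. The path ending at $b$ has at most one other end, so one of the edges $ba$, $bc$ joins the ends of two different paths. Moving that edge keeps $P$ a path set. When every cycle has been treated, what remains of $F$ is a path set too. ■

With symmetric weights, a loose cover weighs twice as much as the 2-factor formed by its cycles, and every 2-factor arises in this way. So Lemma 1 finds a heaviest 2-factor $F$, and $w(F)\ge w(T_{\rm opt})$.

Let $M$ be a heaviest matching. Deleting a lightest edge from $T_{\rm opt}$ leaves a union of two matchings, so $w(M)\ge\frac12(1-\frac1n)w(T_{\rm opt})$. The heavier path set of Lemma 3 therefore extends to a tour of weight at least
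$$\Bigl(\frac34-\frac1{4n}\Bigr)w(T_{\rm opt}).$$
This factor is at least $5/7$ when $n\ge7$. For $n\le6$ we try all tours.

**Theorem 2** In a complete undirected graph with nonnegative rational weights, a tour of weight at least $\frac57w(T_{\rm opt})$ can be found in deterministic polynomial time. ■

## 4 Concluding Remarks

The constant in Lemma 2 cannot be improved. Partition the vertices into two or more directed triangles with arcs of weight one, and give all other arcs weight zero. The heaviest loose cover has weight $2n$, while the heaviest tour has weight $2n/3$. A ratio above 2/3 therefore needs a better upper bound on the optimum than loose covers provide.

We have not tried to minimize the running time. It is dominated by one matching computation in a graph with $n(n+1)$ vertices and $O(n^2)$ edges.
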